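# Short Proofs for the Complexity of Multiterminal Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiterminal cut in an edge-weighted graph is a set of edges whose removal leaves no two of $k$ given terminals connected. Dahlhaus, Johnson, Papadimitriou, Seymour and Yannakakis proved that finding a lightest one is NP-hard for every fixed $k\ge 3$, even with unit weights. We derive this theorem from one identity. Any properly 3-colored graph with $m$ edges and vertex cover number $\tau$ can be attached to three terminals so that the optimal cut has exactly $2m+\tau$ edges. The identity is proved by a direct count. The same count yields MAX SNP-hardness for fixed $k\ge3$, and NP-hardness for planar graphs when $k$ is part of the input. We also give a short proof that the planar problem is solvable in polynomial time for fixed $k$.

## 1. Introduction

An instance of *Multiterminal Cut* consists of a graph $G=(V,E)$ on $n$ vertices, positive edge weights $w(e)$, and terminals $s_1,\dots,s_k\in V$. A set $C\subseteq E$ is a *multiterminal cut* if each component of $G-C$ contains at most one terminal, and the task is to minimize $w(C)$. For $k=2$ this is the ordinary minimum cut problem. The main theorem of Dahlhaus et al. [3, Theorem 3] is that one more terminal makes the problem hard. Our chief purpose is to give a simpler proof of it.

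**Theorem 1.** For every fixed $k\ge3$, Multiterminal Cut is NP-hard, even on simple graphs with unit weights.

The proof in [3] starts from Max Cut. It replaces each edge by a gadget with 9 vertices and 18 edges of weights 1 and 4. One must then classify the optimal cuts of the gadget, which have weight 27, and exhibit certain constrained cuts of weight 28. Karzanov's generalization to other metrics [13] follows the same scheme. The finer lower bounds for three terminals in [7] use large grid gadgets. A further route, through planar 3-colorability, is mentioned in [3, Section 5] without a construction.

We start instead from Vertex Cover in a 3-colored graph. We keep the graph itself and add only the three terminals and some edges to them. The gadget analysis is replaced by the fact that separating three terminals in a tree takes at least two edges. No heavy edges are needed, and cuts need not be brought into a normal form. The only outside result used is the NP-completeness of Vertex Cover.

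The same argument proves the other two hardness results of [3], Theorems 5 and 2 there. The planar result was obtained in [3] by a separate reduction, with variable and clause components and five normal form lemmas.

**Theorem 2.** For every fixed $k\ge3$, Multiterminal Cut is MAX SNP-hard, even with unit weights.

**Theorem 3.** When $k$ is part of the input, Multiterminal Cut is NP-hard on planar graphs

(a) with unit weights and maximum degree at most 9, and

(b) with weights in $\{1,5\}$ and maximum degree at most 3.

To complete the picture we prove the positive result for planar graphs. The bound below implies both running times in [3, Theorem 1]. Additions and comparisons of weights count as single steps.

**Theorem 4.** For $k\ge3$, planar Multiterminal Cut can be solved in time $2^{O(k)}(n^{2k-4}+n^2\log n)$. For $k=3$ this is $O(n^2\log n)$.

Several ingredients of our hardness proof have precedents. Attaching each nonterminal to two of the three terminals is already a feature of the gadget in [3]. Vertex Cover is the standard source of hardness when *vertices* are deleted [9]. Bérczi et al. [1] use its restriction to 3-colored graphs for vertex-deletion and directed cut problems. The subdivision that produces a 3-colored graph is due to Poljak [16]. What we have not seen before is Lemma 2.1, which carries vertex covers over to undirected edge cuts.

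For Theorem 4 we claim only a short proof assembled from known ideas. Guessing the branch vertices of the dual cut, grouped by component, comes from [3]. Hartvigsen [10] connected the planar problem with a matroid, and obtained the bound $O(k4^kn^{2k-4}\log n)$. Shortest walks with prescribed crossing parities come from Erickson and Nayyeri [6]. Using parities lets us avoid geometric exchange arguments. The algorithms of Klein and Marx [14] and Colin de Verdière [2] are more involved, but reduce the exponent to $O(\sqrt{k})$.

Section 2 contains the entire proof of Theorems 1 and 2. Section 3 applies its lemmas to planar graphs. Section 4, which can be read independently, proves Theorem 4. Section 5 records one more consequence and a question.

## 2. Hardness for Three Terminals and Arbitrary Graphs

Let $\tau(H)$ be the size of a smallest vertex cover of a graph $H$. Any vertex set $U$ becomes a cover when we add one end of each edge that it misses. Hence

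$$\tau(H)\le |U|+\#\{\text{edges of } H \text{ with no end in } U\}.\tag{1}$$

### 2.1. From Vertex Covers to Multiterminal Cuts

Let $H$ be a graph with $m$ edges and a proper coloring $c$ by the integers modulo 3. Direct each edge $u\to v$ so that $c(v)=c(u)+1$. Take three new vertices $s_1,s_2,s_3$ as terminals, with indices read modulo 3, and put

$$p(v)=s_{c(v)},\qquad q(v)=s_{c(v)+1}.$$

We shall use only the following property of $p$ and $q$.

$(*)$ *For every arc $u\to v$ we have $q(u)=p(v)$, and $p(u),p(v),q(v)$ are three different terminals.*

Form a multigraph $F$ on the vertices of $H$ and the terminals, with unit-weight edges of two kinds.

- Each vertex $v$ of $H$ contributes the edge $\{v,q(v)\}$, called its *tether*.
- Each arc $u\to v$ contributes the four edges of the following tree, called its *fork*.

```
    p(u) ----- u ----- v ----- q(v)
                       |
                      p(v)
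```

Repeated edges are kept as parallel copies, so the tethers and forks are pairwise edge-disjoint.

**Lemma 2.1.** If $(*)$ holds, a smallest multiterminal cut of $F$ has exactly $2m+\tau(H)$ edges.

**Proof.** Let $C$ be any multiterminal cut, and let $U$ be the set of vertices whose tethers are in $C$. Each fork is a tree containing three terminals, so at least two of its edges are in $C$. Suppose that an arc $u\to v$ has no end in $U$. Then $u$ is still tethered to $q(u)=p(v)$, and $v$ to $q(v)$. So the three fork edges $\{p(u),u\}$, $\{u,v\}$ and $\{v,p(v)\}$ must all be in $C$. By (1),

$$|C|\ \ge\ 2m+|U|+\#\{\text{arcs with no end in }U\}\ \ge\ 2m+\tau(H).$$

Conversely, let $U$ be a vertex cover. Assign each $v\in U$ to $p(v)$, every other vertex $v$ of $H$ to $q(v)$, and each terminal to itself. The edges whose ends are assigned differently form a multiterminal cut. It contains at most $|U|$ tethers.

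In the fork of $u\to v$, one of $\{v,p(v)\}$ and $\{v,q(v)\}$ is uncut. If $u\in U$, then $\{p(u),u\}$ is uncut too. If $u\notin U$, then $v\in U$, so $u$ and $v$ are both assigned to $q(u)=p(v)$ and $\{u,v\}$ is uncut. Thus each fork loses at most two edges, and the cut has size at most $2m+|U|$. □

### 2.2. NP-Hardness and MAX SNP-Hardness

It remains to supply a 3-colored graph. Given a simple graph $G$ with $\ell$ edges, let $H$ be its *double subdivision*, in which each edge $\{u,v\}$ is replaced by a path $u,x,y,v$ through two new vertices. Giving each $x$ color 1, each $y$ color 2, and all original vertices color 3 colors $H$ properly.

**Lemma 2.2** (Poljak [16])**.** $\tau(H)=\ell+\tau(G)$.

**Proof.** A cover of $G$ extends to $H$ with one new vertex per path: take $y$ if $u$ is in the cover, and $x$ otherwise. Conversely, a cover of $H$ contains at least one of $x,y$ on every path, and both if it contains neither $u$ nor $v$. Applying (1) in $G$ to its original vertices shows that it has at least $\ell+\tau(G)$ members. □

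**Proof of Theorem 1.** Deciding whether $\tau(G)\le K$, given $G$ and $K$, is NP-complete [12]. Construct $H$ and then $F$, in polynomial time. Since $H$ has $3\ell$ edges, the two lemmas give

$$\operatorname{opt}(F)=7\ell+\tau(G).\tag{2}$$

So $\tau(G)\le K$ if and only if $F$ has a multiterminal cut of size at most $7\ell+K$.

To make $F$ simple, subdivide every edge once. Deleting half of a subdivided edge has the same effect on the terminals as deleting the original edge, so the optimum is unchanged. For $k>3$, add $k-3$ isolated terminals. □

**Proof of Theorem 2.** For some constant $\Delta$, Vertex Cover is MAX SNP-hard on graphs of maximum degree at most $\Delta$ [15]. For such a graph $\ell\le\Delta\tau(G)$, so (2) gives

$$\operatorname{opt}(F)\le(7\Delta+1)\,\tau(G).$$

The proofs of Lemmas 2.1 and 2.2 turn any multiterminal cut $C$, in polynomial time, into a vertex cover $U$ of $G$ with $|U|\le|C|-7\ell$. Hence

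$$|U|-\tau(G)\le|C|-\operatorname{opt}(F).$$

These two inequalities are the conditions for an L-reduction [15], with constants $7\Delta+1$ and $1$. □

## 3. Hardness for Planar Graphs and Arbitrary k

Lemma 2.1 holds for any number of terminals, provided that $(*)$ holds. We can therefore preserve planarity by using many terminals, each serving a small part of $H$.

**Proof of Theorem 3(a).** Vertex Cover is NP-complete on planar graphs of maximum degree at most 3 [8]. Let $G$ be such a graph, with $\ell$ edges. Orient it so that all indegrees and outdegrees are at most 2. To do so, join a temporary vertex to the vertices of odd degree and follow an Euler tour of each component. Let $H$ be the double subdivision, with each arc of $G$ becoming a directed path.

Call two arcs of $H$ *mates* if they have the same head or the same tail. Every arc has an end at a subdivision vertex, so it has at most one mate. The arcs thus fall into *bundles*, each a single arc or a pair of mates. Create one terminal per bundle. Let $p(v)$ be the terminal of the bundle containing the arcs into $v$, and $q(v)$ the terminal of the bundle containing the arcs out of $v$. In either case, if there are no such arcs, use a fresh terminal.

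For an arc $u\to v$, both $q(u)$ and $p(v)$ are the terminal of its bundle. Since $H$ has no cycles of length three or less, an equality among $p(u),p(v),q(v)$ would make two arcs of a directed path mates, which is impossible. So $(*)$ holds, and Lemmas 2.1 and 2.2 again give (2).

To draw $F$, start with a plane drawing of $H$. Each bundle is a path of one or two edges, and its terminal is adjacent only to vertices of this path. Two mates are consecutive around their common vertex, because that vertex has degree at most 3. So the path runs along the boundary of a face, and we can draw the terminal and its edges in a thin strip beside the path in that face. Bundles share no arcs, so the strips can be chosen with disjoint interiors. A fresh terminal has only one neighbor and is drawn next to it. Hence $F$ is planar.

A vertex $v$ of $H$ is joined to $p(v)$ by $\deg_H(v)\le3$ edges, and to $q(v)$ by $\operatorname{indeg}_H(v)+1\le3$ edges. It also meets at most three edges of $H$. A terminal has at most three neighbors. All degrees are therefore at most 9. Finally, subdivide every edge to make $F$ simple. □

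**Proof of Theorem 3(b).** We use a cycle replacement, as in [3, Section 4.2]. In the graph from part (a), replace each vertex of degree $d\ge4$ by a cycle of $d$ edges of weight 5. Attach its old edges to distinct vertices of the cycle in their cyclic order. If the vertex was a terminal, make one vertex of the cycle a terminal. The result is planar, with maximum degree at most 3.

An optimal cut arises from an assignment of vertices to terminals. If the assignment were not constant on one of the cycles, we could assign that whole cycle to one terminal, namely its own if it has one. This would save at least 10 and cost at most 9. So the assignment is constant on every cycle, and the optimum is unchanged. □

## 4. An Algorithm for Planar Graphs and Fixed k

In this section we allow weight zero. After deleting loops, merging parallel edges, and joining components by edges of weight zero, we may assume that $G$ is simple and connected. Fix a plane embedding, and identify each edge of $G$ with the corresponding edge of the dual $G^D$. The dual has at most $2n$ vertices and $3n$ edges. It may have loops, which contribute 2 to the degree. We add sets modulo 2.

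### 4.1. Cuts as Spanning Sets

For $J\subseteq E$, let $\partial J$ be the set of vertices of $G^D$ that have odd degree in $J$. For $X\subseteq V$, let $\delta(X)$ be the set of edges of $G$ with exactly one end in $X$. We use planar duality in its standard form [4, Section 4.6]:

$$\partial J=\emptyset\quad\text{if and only if}\quad J=\delta(X)\text{ for some }X\subseteq V.$$

By complementing $X$, we may always take $s_k\notin X$.

For each $i<k$, fix a path $R_i$ in $G$ from $s_k$ to $s_i$. The *signature* $\sigma(J)\in\mathbb F_2^{k-1}$ has $i$th coordinate $|J\cap R_i|\bmod 2$. When $s_k\notin X$, the $i$th coordinate of $\sigma(\delta(X))$ is 1 exactly when $s_i\in X$. The *vector* of $J$ is $(\partial J,\sigma(J))$, which depends linearly on $J$.

**Lemma 4.1.** A set $C\subseteq E$ is a multiterminal cut if and only if, for every $x\in\mathbb F_2^{k-1}$, some $J\subseteq C$ has vector $(\emptyset,x)$.

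**Proof.** If $C$ is a multiterminal cut, take $J=\delta(X)$, where $X$ is the union of the components of $G-C$ that contain a terminal $s_i$ with $x_i=1$. Conversely, taking $x$ to be the $i$th unit vector gives a set $\delta(X)\subseteq C$ such that $s_i$ is the only terminal in $X$. So $C$ separates each of $s_1,\dots,s_{k-1}$ from all other terminals. □

A *pattern* $P$ is a possibly empty family of disjoint nonempty vertex sets of $G^D$, called *blocks*, with at most $2k-4$ vertices in total. Let $W_P$ be the vector space of all pairs $(T,x)$ such that $T\subseteq\bigcup P$ meets each block in an even number of vertices and $x\in\mathbb F_2^{k-1}$.

A *$P$-walk* is a walk in $G^D$ that is closed or has both ends in one block. The signature and vector of a walk are those of the modulo 2 sum of its edges. Its *length* is its total weight, counting repetitions. The vector of every $P$-walk lies in $W_P$. A family of $P$-walks is *spanning* if its vectors span $W_P$.

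**Lemma 4.2.**

(a) For every pattern $P$, the edges used by a spanning family of $P$-walks form a multiterminal cut.

(b) For some pattern $P$, there is a spanning family whose total length is the optimal cut weight.

**Proof.** Every pair $(\emptyset,x)$ lies in $W_P$, so (a) follows from Lemma 4.1.

For (b), take an optimal cut $C$ that is minimal under inclusion. By minimality and the connectivity of $G$, every component of $G-C$ contains a terminal, and every edge of $C$ joins two different components.

Let $C^D$ be the subgraph of $G^D$ formed by the edges of $C$ and their ends. Its cycle space consists of the $2^{k-1}$ sets $\delta(X)$, where $X$ is a union of components of $G-C$ and $s_k\notin X$. Every edge of $C$ lies in one of these sets, so all degrees in $C^D$ are at least 2. If $C^D$ has $r\ge1$ components, the dimension formula for the cycle space gives $|C|-|V(C^D)|+r=k-1$. Hence the set $N$ of vertices of degree at least 3 in $C^D$ satisfies

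$$|N|\le\sum_{v\in V(C^D)}(\deg v-2)=2(k-1-r)\le 2k-4.$$

Let $P$ partition $N$ according to the components of $C^D$.

Splitting $C^D$ at the vertices of $N$ partitions $C$ into *strands*. A strand is either a path whose two ends, and no other vertices, are in $N$, or a cycle with at most one vertex in $N$. The strands are $P$-walks of total length $w(C)$. Any $J\subseteq C$ with $\partial J\subseteq N$ is a union of strands, since it has even degree at each vertex of degree 2.

Now let $(T,x)\in W_P$. Pair up the vertices of $T$ within blocks and join each pair by a path in $C^D$. The sum $J_1$ of these paths has $\partial J_1=T$. By Lemma 4.1, some $J_2\subseteq C$ has vector $(\emptyset,x+\sigma(J_1))$. Then $J_1+J_2$ is a union of strands and has vector $(T,x)$. So the strands form a spanning family. □

### 4.2. The Algorithm

**Procedure Lightest Basis**

1. For all vertices $u,v$ of $G^D$ and all $x\in\mathbb F_2^{k-1}$, find a shortest $u$–$v$ walk of signature $x$, if one exists. For each $x$, minimize over $u=v$ to find a shortest closed walk of signature $x$.
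2. For each pattern $P$:
   - 2.1. Take as *candidates* these shortest closed walks, together with the walks from Step 1 that join two distinct vertices of one block.
   - 2.2. Scan the candidates by nondecreasing length, keeping each one whose vector is outside the span of those already kept.
   - 2.3. If the family kept is spanning, record its total length.
3. Output the edges used by a recorded family of least total length.

**Proof of Theorem 4.** By Lemma 4.2(a), the output is a multiterminal cut. Its weight is at most the length recorded for it.

Take the pattern and the family given by Lemma 4.2(b). Each walk of the family can be replaced by a candidate with the same vector and no greater length. So the candidates include a basis of $W_P$ whose total length is at most the optimum. Step 2.2 is the greedy algorithm, which finds a minimum-weight basis in any finite weighted family of vectors [5]. The output is therefore optimal.

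For Step 1, form a graph on $V(G^D)\times\mathbb F_2^{k-1}$. For each dual edge $e=\{u,v\}$ and each $x$, join $(u,x)$ to $(v,x+\sigma(\{e\}))$ by an edge of weight $w(e)$. Walks from $(u,0)$ to $(v,x)$ correspond exactly to $u$–$v$ walks of signature $x$. This graph has size $O(2^kn)$, so running Dijkstra's algorithm from every $(u,0)$ takes time $2^{O(k)}n^2\log n$. We store distances and shortest path trees, and trace out walks only in Step 3.

A pattern can be written as a list of at most $2k-4$ dual vertices, each marked according to whether it ends a block. There are $O((4n)^{2k-4})$ such lists. Each pattern has $O(k^22^k)$ candidates, whose vectors need fewer than $3k$ coordinates. Step 2 thus takes time $2^{O(k)}$ per pattern, and the stated bound follows. □

## 5. Related Results and Open Problems

In the *colored* version of the problem, some vertices are precolored. One must color the rest so as to minimize the weight of the edges whose ends differ. It is stated in [3, Section 5], with the details omitted, that this is NP-hard for three colors on planar graphs with unit weights. Section 2 supplies a proof. Start with a planar instance $G$ of Vertex Cover [8] and build $F$. Then split each terminal $s_i$ into leaves of color $i$, one for each incident edge. The result is $H$ with leaves attached, so it is planar, and its optimum is still given by (2).

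Theorem 3 does not reach the strongest known planar hardness result. Johnson et al. [11] obtain unit weights and maximum degree 3 simultaneously, by a considerably longer argument. Can a count like that of Lemma 2.1 prove their theorem as well?

## References

1. K. Bérczi, K. Chandrasekaran, T. Király, E. Lee, and C. Xu, "Global and fixed-terminal cuts in digraphs," arXiv:1612.00156.
2. É. Colin de Verdière, "Multicuts in planar and bounded-genus graphs with bounded number of terminals," *Algorithmica* **78** (2017), 1206–1224.
3. E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.* **23** (1994), 864–894.
4. R. Diestel, *Graph Theory*, 5th ed., Springer, Berlin, 2017.
5. J. Edmonds, "Matroids and the greedy algorithm," *Math. Programming* **1** (1971), 127–136.
6. J. Erickson and A. Nayyeri, "Minimum cuts and shortest non-separating cycles via homology covers," in *Proc. 22nd ACM-SIAM Symp. on Discrete Algorithms*, 2011, 1166–1176.
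7. J. Focke, F. Hörsch, S. Li, and D. Marx, "Multicut problems in embedded graphs: The dependency of complexity on the demand pattern," arXiv:2312.11086.
8. M. R. Garey and D. S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM J. Appl. Math.* **32** (1977), 826–834.
9. N. Garg, V. V. Vazirani, and M. Yannakakis, "Multiway cuts in node weighted graphs," *J. Algorithms* **50** (2004), 49–61.
10. D. Hartvigsen, "The planar multiterminal cut problem," *Discrete Appl. Math.* **85** (1998), 203–222.
11. M. Johnson, B. Martin, S. Pandey, D. Paulusma, S. Smith, and E. J. van Leeuwen, "Edge Multiway Cut and Node Multiway Cut are hard for planar subcubic graphs," in *Proc. SWAT*, 2024; arXiv:2211.12203.
12. R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, New York, 1972, 85–103.
13. A. V. Karzanov, "How to uncross some modular metrics," arXiv:math/0004090.
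14. P. N. Klein and D. Marx, "Solving planar $k$-terminal cut in $O(n^{c\sqrt k})$ time," in *Proc. 39th ICALP*, 2012, 569–580.
15. C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. System Sci.* **43** (1991), 425–440.
16. S. Poljak, "A note on stable sets and colorings of graphs," *Comment. Math. Univ. Carolinae* **15** (1974), 307–309.
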